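# Efficient and Stable Evaluation of Polynomials with n/2 + O(1) Multiplications and n + O(1) Additions via Chebyshev Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motzkin, Belaga, Pan, Knuth and Eve showed that, after preprocessing of its coefficients, a polynomial of degree $n$ can be evaluated with about $n/2$ multiplications and $n$ additions, and that both counts are optimal. Their rules, however, can amplify rounding errors severely, and the stability of fast evaluation has remained a research problem. In this paper we show that stability costs only a bounded number of extra operations. By splitting a Chebyshev expansion at its middle frequency, we construct a scheme with at most $\lfloor n/2\rfloor+6$ multiplications and $n+8$ additions that evaluates every real polynomial $\sum_{j\le n}c_jT_j$. Its rounding error on $[-1,1]$ is $O(n^6u\sum|c_j|)$, where $u$ is the unit roundoff. A hierarchical version has the same leading operation counts, logarithmic depth, and error $O(nu\sum|c_j|)$. It extends to downward closed polynomial spaces in several variables.

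**Keywords:** Polynomial evaluation, Preprocessing, Chebyshev polynomial, Rounding error, Leja ordering

**MSC Classification:** 65G50, 65Y20, 41A10

## 1 Introduction

A polynomial approximation is usually computed once and evaluated many times. Horner's rule uses $n$ multiplications and $n$ additions for degree $n$, but the monomial basis is exponentially ill-conditioned on $[-1,1]$. Clenshaw's recurrence [4] works in the Chebyshev basis and uses about $n$ multiplications and $2n$ additions.

Motzkin [9] found that half of Horner's multiplications can be saved if the coefficients are transformed in advance. Belaga [3], Pan [10], Knuth and Eve [5] developed this into the following theorem.

**Theorem 1** ([8, §4.6.4, Theorems M, A and E]). *Let $n\ge3$.*

*(a) A straight-line program that yields all polynomials of degree $n$ as its constants vary has at least $\lfloor n/2\rfloor+1$ multiplications and at least $n$ additions.*

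*(b) Every real polynomial of degree $n$ can be evaluated, using real constants, with at most $\lfloor n/2\rfloor+2$ multiplications and $n$ additions.*

Later work has concentrated on the algebraic nature of the preprocessing. Rabin and Winograd [12] made it rational, with $n/2+O(\log n)$ multiplications and $n+o(n)$ additions. Ahle and Knudsen [1] recently reached $\lfloor n/2\rfloor+1$ multiplications for monic polynomials with rational preprocessing, using about $5n/4$ additions.

The weakness of these rules is that the transformed constants can be large and cancel. Rice [14] and Fike [6] examined the resulting loss of accuracy in the 1960s. Higham [7, Chapter 5] poses the stability of fast evaluation schemes as a research problem, and Ahle and Knudsen report that their schemes are also unstable in floating-point arithmetic. The underlying question is whether the counts of Theorem 1 are compatible with a rounding error of size $n^{O(1)}u\max_{[-1,1]}|p|$ for every $p$. We know of no earlier scheme with such a bound and $(3/2+o(1))n$ operations in total.

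In this paper we show that they are compatible, up to an additive constant. Our starting point is the ChebNet construction of Tang, Li and Yu [16]. They stabilize a network of optimal size by splitting a Chebyshev expansion at its middle frequency and generating high frequencies by squaring, through $T_{2k}=2T_k^2-1$. A linear splitting is not enough here, because its two halves are arbitrary polynomials. We therefore split and square in the same step:

$$
p=\mu\big[(1+x)F_+^2+(1-x)F_-^2\big]-\lambda . \tag{1.1}
$$

The polynomials $F_\pm$ have half the degree of $p$, so almost no parameters are wasted. For moderately large $\lambda$ they are close to fixed Chebyshev polynomials, whatever $p$ is. For such polynomials, we prove that the Knuth–Eve rule is stable when its factors are suitably ordered.

For $p=\sum c_jT_j$, the resulting schemes have the following properties.

1. At most $\lfloor n/2\rfloor+6$ multiplications and $n+8$ additions give an error $O(n^6u\sum|c_j|)$ (Theorem 2). Asymptotically, this is half the work of Clenshaw's recurrence.
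2. With $(1/2+o(1))n$ multiplications and $(1+o(1))n$ additions, the error is $O(nu\sum|c_j|)$ and the depth is $O(\log n)$ (Theorem 3).
3. The second result holds for all downward closed spaces in a fixed number of variables, with the dimension of the space replacing $n$ in the operation counts.

Several ingredients are classical. Identity (1.1) is a Markov–Lukács representation of $\lambda+p$, obtained from the Fejér–Riesz factorization [15, Chapter I]. Evaluation through the real zeros of the odd part is due to Knuth and Eve. The use of Leja points to stabilize Newton's form is due to Reichel [13], and our estimate for them adapts an argument of Andrievskii and Nazarov [2].

Section 2 constructs and analyzes the schemes. Section 3 applies them to smooth functions. Section 4 shows why the classical rule admits no such bound, and Section 5 concludes.

## 2 Construction of stable schemes

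We begin with the model. A *scheme* is a straight-line program with operations $+,-,\times$ acting on the inputs and on real constants. Subtractions count as additions. Every multiplication is counted, including those by constants. The *depth* is the length of the longest chain of operations.

We use the standard model of floating-point arithmetic [7]. The inputs and the numbers $0,1$ are exact. Every other constant, and the result of every operation, is multiplied by its own arbitrary factor $1+\delta$ with $|\delta|\le u$. Computed quantities carry a hat. The letter $C$ denotes absolute constants, which may change from line to line.

For $x=\cos\theta$ and $k\in\mathbb Z$, let $T_k(x)=\cos k\theta$ and $U_{k-1}(x)=\sin k\theta/\sin\theta$. For $p=\sum_{j=0}^nc_jT_j$, put $|p|_1=\sum|c_j|$. By Parseval's identity,

$$
\max_{[-1,1]}|p|\le|p|_1\le\sqrt{2n+1}\,\max_{[-1,1]}|p| .
$$

We have $U_{-k-1}=-U_{k-1}$. For $k\ge0$, the polynomial $U_k$ is monic of degree $k$ in the variable $2x$, has the parity of $k$, and satisfies $|U_k|_1=k+1$. We also need the following facts.

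**Lemma 1.** *For $k,l\in\mathbb Z$,*

$$
T_{k+l}=T_kT_l-(1-x^2)U_{k-1}U_{l-1},\qquad U_{k+l-1}=T_kU_{l-1}+U_{k-1}T_l, \tag{2.1}
$$

$$
(U_k-U_{k-1})\cos\tfrac\theta2+\mathrm i\,(U_k+U_{k-1})\sin\tfrac\theta2=e^{\mathrm i(k+1/2)\theta}. \tag{2.2}
$$

*For $\phi,\psi\in[0,\pi]$,*

$$
|\cos\phi-\cos\psi|\ge\frac{|\phi-\psi|}{\pi}\max\Big\{\sin\psi,\ \frac{2|\phi-\psi|}{\pi}\Big\}. \tag{2.3}
$$

*If $\deg P\le m$ and $\zeta\in\mathbb C$ is within distance $\rho$ of $[0,4]$, then*

$$
|P(\zeta)|\le e^{m\sqrt\rho}\max_{[0,4]}|P|. \tag{2.4}
$$

*Proof.* Identities (2.1) and (2.2) are addition formulas.

For (2.3), write the left side as $2\sin\frac{\phi+\psi}2\sin\frac{|\phi-\psi|}2$. Then use $2\sin\frac{\phi+\psi}2\ge\sin\psi$ and $\sin\frac{\phi+\psi}2\ge\sin\frac{|\phi-\psi|}2\ge|\phi-\psi|/\pi$.

For (2.4), write $\zeta=2+w+1/w$ with $|w|=R\ge1$. Then $2(R+1/R)=|\zeta|+|\zeta-4|\le4+2\rho$, so $\log^2R\le\rho$. Bernstein's inequality $|P(\zeta)|\le R^m\max_{[0,4]}|P|$ finishes the proof. ∎

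Let $X\subset\mathbb R$ have $m\ge2$ elements. For an ordering $\alpha_1,\dots,\alpha_m$ of $X$, put $\omega_k(y)=\prod_{i\le k}(y-\alpha_i)$, with $\omega_0=1$. The ordering is a *Leja ordering* if each $\alpha_k$ maximizes $|\omega_{k-1}|$ on $X$. Such an ordering is obtained greedily. For $j\le k$, let

$$
\ell_{j,k}(y)=\frac{\omega_k(y)}{\omega_k'(\alpha_j)(y-\alpha_j)}
$$

be the Lagrange polynomials of the first $k$ points.

**Lemma 2.** *For a Leja ordering, $1\le j\le k\le m$ and $\xi\in X$,*

$$
|\ell_{j,k}(\xi)|\le\frac{4\operatorname{diam}X}{\min_{i\ne j}|\alpha_i-\alpha_j|}.
$$

The proof is given in the appendix.

### 2.1 Schemes for univariate Chebyshev expansions

**Theorem 2.** *For each $n\ge1$ there is a scheme with at most $\lfloor n/2\rfloor+6$ multiplications and $n+8$ additions that has the following property. For every real polynomial $p$ of degree at most $n$, its real constants can be chosen so that it computes $p$ in exact arithmetic and, if $n^6u\le1$,*

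$$
|\hat p(x)-p(x)|\le Cn^6u\,|p|_1\qquad(-1\le x\le1).
$$

*If $n\equiv2\pmod4$, then $n/2+4$ multiplications and $n+5$ additions suffice.*

*Proof.* For $n\le6$, use Horner's rule. Otherwise let $m\ge2$ be the least integer with $4m+2\ge n$, and put

$$
r=2m+1,\qquad q=m+1\le n .
$$

We may assume $|p|_1\le1$, since scaling $p$ will only scale the two constants $\lambda,\mu$. The proof has six steps.

**(1) Splitting at the middle frequency.** Absolutely convergent Fourier series form a Banach algebra, so

$$
\log\big(1+\tfrac15p(\cos\theta)\big)=\sum_{j\in\mathbb Z}g_je^{\mathrm ij\theta},\qquad g_{-j}=g_j\in\mathbb R,\qquad \sum_j|g_j|\le\log\tfrac54 .
$$

Put $h(z)=\exp\sum_{j\ge1}g_jz^j=\sum_{j\ge0}h_jz^j$. Then $h_0=1$ and

$$
\sum_{j\ge1}|h_j|\le\sqrt{5/4}-1<\tfrac18,\qquad 5+p(\cos\theta)=\kappa\,|h(e^{\mathrm i\theta})|^2 .
$$

Here $\kappa=5e^{g_0}$ is the geometric mean of $5+p(\cos\theta)$, so $4\le\kappa\le6$. On the unit circle,

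$$
h(z)=\kappa^{-1}\big(5+p(\cos\theta)\big)\exp\Big(-\sum_{j\ge1}g_jz^{-j}\Big).
$$

The right side has no frequencies above $2r$. Hence $h$ is a polynomial of degree at most $2r$. Define

$$
F_\pm=\sum_{j=0}^{2r}h_j\,(U_{r-j}\mp U_{r-j-1}). \tag{2.5}
$$

By (2.2), $F_+\cos\frac\theta2+\mathrm iF_-\sin\frac\theta2=e^{\mathrm i(r+1/2)\theta}h(e^{-\mathrm i\theta})$. Taking squared moduli gives

$$
(1+x)F_+^2+(1-x)F_-^2=2|h(e^{\mathrm i\theta})|^2\le3 . \tag{2.6}
$$

Thus (1.1) holds with $\lambda=5$ and $\mu=\kappa/2$.

For $1\le j\le2r$, each of $U_{r-j}$ and $U_{r-j-1}$ is either zero or $\pm U_k$ with $0\le k<r$. Hence both $F_+$ and $F_-$ have the form

$$
F=U_r+\sum_{k=0}^{r-1}a_kU_k,\qquad \sum_{k\text{ odd}}|a_k|\le\tfrac14,\qquad\sum_{k\text{ even}}|a_k|\le\tfrac54 . \tag{2.7}
$$

In steps (2)–(5), $F$ denotes either of them.

**(2) The zeros of the odd part.** Put $t=2x$ and $y=t^2$, and write

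$$
F=tA(y)+B(y),
$$

where $A$ is monic of degree $m$ and $\deg B\le m$. Parametrize $[0,4]$ by $y=2+2\cos\phi$, with $\phi=2\theta\in[0,\pi]$. By (2.7),

$$
s(\phi):=A(y)\sin\phi=\sin q\phi+\sum_{l=1}^ma_{2l-1}\sin l\phi ,
$$

and on this interval

$$
|A|\le\tfrac54q,\qquad|s'|\le\tfrac54q,\qquad|B|\le\tfrac54\min\Big\{r,\frac1{\sin(\phi/2)}\Big\}. \tag{2.8}
$$

For $j=1,\dots,m$, the function $s$ changes sign on the interval $|q\phi-j\pi|\le\pi/6$. On that interval $|s'|\ge q(\frac{\sqrt3}2-\frac14)\ge q/2$. Let $\phi_j$ be the zero of $s$ there. The numbers $\xi_j=2+2\cos\phi_j$ are then all $m$ zeros of $A$.

Put $j^*=\min\{j,q-j\}$. We have

$$
|\phi_i-\phi_j|\ge\frac{2\pi|i-j|}{3q},\qquad\sin\phi_j\ge\frac{5j^*}{3q},\qquad\sin\frac{\phi_j}2\ge\frac{5j}{6q}.
$$

With (2.3) and (2.8), these give

$$
|\xi_i-\xi_j|\ge\frac{|i-j|\max\{j^*,|i-j|\}}{q^2},\qquad|B(\xi_j)|\le\frac{3q}{2j}. \tag{2.9}
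$$

We next bound the Lagrange polynomials of the full set of zeros. We have $|A'(\xi_j)|=|s'(\phi_j)|/(2\sin^2\phi_j)\ge q/(4\sin^2\phi_j)$. Using (2.3), the inequality $\sin\phi_j\le\sin\phi+|\phi-\phi_j|$, and (2.8), we get

$$
\left|\frac{A(y)}{A'(\xi_j)(y-\xi_j)}\right|
\le\frac{2\pi|A(y)|\sin\phi_j}{q|\phi-\phi_j|}
\le\frac{2\pi}q\Big(|A(y)|+\frac{|s(\phi)|}{|\phi-\phi_j|}\Big)\le5\pi .
$$

Consequently,

$$
\max_{[0,4]}|P|\le5\pi m\max_j|P(\xi_j)|\qquad\text{if }\deg P<m. \tag{2.10}
$$

**(3) The scheme.** Let $\alpha_1,\dots,\alpha_m$ be a Leja ordering of $\{\xi_1,\dots,\xi_m\}$, so that $A=\omega_m$. Expand $B=\sum_{k=0}^m\beta_k\omega_k$. The recurrence

$$
w_m=t+\beta_m,\qquad w_{k-1}=(y-\alpha_k)\,w_k+\beta_{k-1}\quad(k=m,\dots,1) \tag{2.11}
$$

ends with $w_0=F$. It uses $m$ multiplications and $2m+1$ additions. The complete scheme is as follows.

| Step | Multiplications | Additions |
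|---|---|---|
| $t=x+x,\ \ y=t\cdot t$ | $1$ | $1$ |
| $F_+$ and $F_-$ by (2.11) | $2m$ | $4m+2$ |
| $f_\pm=F_\pm\cdot F_\pm$ | $2$ | $0$ |
| $\mu\cdot\big((f_++f_-)+x\cdot(f_+-f_-)\big)-\lambda$ | $2$ | $4$ |

The totals are $2m+5$ and $4m+7$. Since $4m+2\le n+3$, with $4m+2=n$ when $n\equiv2\pmod4$, they give the stated counts. Only the constants depend on $p$.

**(4) The partial sums.** Let $P_k=\sum_{i<k}\beta_i\omega_i$, so that $P_0=0$ and $P_{m+1}=B$. For $1\le k\le m$, the polynomial $P_k$ interpolates $B$ at $\alpha_1,\dots,\alpha_k$. By Lemma 2 and (2.9),

$$
\max_i|P_k(\xi_i)|\le\sum_{j=1}^m\frac{3q}{2j}\cdot\frac{16q^2}{j^*}\le Cq^3 .
$$

By (2.10), $|P_k|\le Cq^4$ on $[0,4]$.

Now fix $t\in[-2,2]$ and replace $y$ in (2.11) by an independent complex variable $\zeta$. Each $w_k$ becomes a polynomial in $\zeta$, and

$$
w_k\omega_k=tA+B-P_k,\qquad\beta_k\omega_k=P_{k+1}-P_k .
$$

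Put $\rho=1/(2q^2)$ and

$$
\Omega=\{\zeta\in\mathbb C:\ \operatorname{dist}(\zeta,[0,4])\le\rho,\ \ |\zeta-\xi_j|\ge\rho\text{ for all }j\}.
$$

By (2.4) and (2.8), there is $M\le Cq^4$ such that

$$
|A|,\ |w_k\omega_k|,\ |\beta_k\omega_k|\le M\quad\text{on }\Omega\qquad(0\le k\le m). \tag{2.12}
$$

If $\xi_i$ is a zero nearest to $\zeta\in\Omega$, then $|\zeta-\xi_j|\ge\frac12|\xi_i-\xi_j|$ for all $j$. So (2.9) gives

$$
\sum_{k=1}^m\frac1{|\zeta-\alpha_k|}\le2q^2+\sum_{j\ne i}\frac{2q^2}{(i-j)^2}\le9q^2 . \tag{2.13}
$$

The zeros are at least $2\rho$ apart, so every circle $|\zeta-\xi_j|=\rho$ lies in $\Omega$. By the maximum principle, every polynomial $P$ satisfies

$$
\max_{[0,4]}|P|\le\max_\Omega|P|. \tag{2.14}
$$

**(5) Rounding errors in the recurrence.** Consider one floating-point run at $x\in[-1,1]$, and let $t,y$ be the exact values. Since $|t|\le2$ and $y,\alpha_k\in[0,4]$, the computed values satisfy

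$$
\begin{aligned}
\hat w_m&=t+\tau+(1+\gamma_m)\beta_m,\\
\hat w_{k-1}&=(y-\alpha_k+\varepsilon_k)\hat w_k+(1+\gamma_{k-1})\beta_{k-1},
\end{aligned} \tag{2.15}
$$

with $|\tau|,|\varepsilon_k|,|\gamma_k|\le Cu$. These numbers account for the rounding of $t$, $y$, the constants and all operations of (2.11).

Keep $t,\tau,\varepsilon_k,\gamma_k$ fixed, and replace $y$ by $\zeta$ in (2.15) as well. The polynomials $D_k=(\hat w_k-w_k)\omega_k$ satisfy $D_m=\tau A+\gamma_m\beta_m\omega_m$ and

$$
D_{k-1}=D_k+\frac{\varepsilon_k}{\zeta-\alpha_k}\,(w_k\omega_k+D_k)+\gamma_{k-1}\beta_{k-1}\omega_{k-1}.
$$

On $\Omega$, (2.12) therefore gives $|D_m|\le CuM$ and

$$
M+|D_{k-1}|\le\Big(1+Cu+\frac{Cu}{|\zeta-\alpha_k|}\Big)(M+|D_k|).
$$

By (2.13) and $q^2u\le1$, we obtain $|D_0|\le M(e^{Cq^2u}-1)\le Cq^6u$ on $\Omega$. By (2.14), the same bound holds at $\zeta=y$. Thus

$$
|\hat F-F|\le Cn^6u. \tag{2.16}
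$$

**(6) The last operations.** By (2.6), $|(1\pm x)F_\pm|\le\sqrt6$. With (2.16) and $n^6u\le1$, this gives

$$
\big|(1\pm x)(\hat F_\pm^2-F_\pm^2)\big|\le2\sqrt6\,|\hat F_\pm-F_\pm|+2|\hat F_\pm-F_\pm|^2\le Cn^6u .
$$

By (2.7) and (2.16), $|\hat F_\pm|\le Cn$. The roundings in the last two rows of the table, including those of $\lambda$ and $\mu$, therefore contribute at most $Cu(1+\hat F_+^2+\hat F_-^2)\le Cn^2u$. This proves the theorem. ∎

**Remark 1.** For $|p|_1\le1$, all constants and exact intermediate values are polynomially bounded. A monic polynomial has maximum modulus at least $1$ on $[0,4]$. Hence $|\beta_k|\le Cq^4$ and, by Lemma 2 and (2.10),

$$
1/|\omega_k'(\alpha_j)|\le\max_{[0,4]}|\ell_{j,k}|\le Cq^3 .
$$

Partial fractions and (2.13) give $1/|\omega_k|\le Cq^5$ on $\Omega$. So $|w_k|\le Cq^9$ by (2.12) and (2.14).

### 2.2 Hierarchical schemes for univariate and multivariate expansions

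We now cut the frequency range into short windows, apply Theorem 2 within each window, and generate the central frequencies by doubling. This follows the hierarchical organization of [16]. It lowers both the depth and the error.

A finite set $\Lambda\subset\mathbb N_0^d$ is *downward closed* if $\boldsymbol k\in\Lambda$ and $\boldsymbol 0\le\boldsymbol l\le\boldsymbol k$ imply $\boldsymbol l\in\Lambda$. For

$$
p(\boldsymbol x)=\sum_{\boldsymbol k\in\Lambda}c_{\boldsymbol k}T_{k_1}(x_1)\cdots T_{k_d}(x_d), \tag{2.17}
$$

put $|p|_1=\sum|c_{\boldsymbol k}|$. In this subsection, constants may depend on $d$.

**Theorem 3.** *Let $\Lambda$ be downward closed, with $N\ge2$ elements and largest total degree $n$. Let $b$ be an integer with $1\le b\le N^{1/\max\{d,2\}}$. There is a scheme with*

$$
N/2+O(N/b)\ \text{multiplications},\qquad N+O(N/b)\ \text{additions},
$$

*and depth $O(b+\log N)$ that computes every real polynomial (2.17) for suitable real constants. If $(n+b^7)u\le1$, these constants give*

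$$
|\hat p-p|\le C(n+b^7)\,u\,|p|_1\qquad\text{on }[-1,1]^d .
$$

*Proof.* **(1) Tables.** For each variable $x=\cos\theta$, compute $v=(1-x)(1+x)$. Its relative error is $O(u)$. Put $\pi_k=(T_k,U_{k-1})$, so that $\pi_0=(1,0)$ and $\pi_1=(x,1)$.

Formula (2.1), with $v$ for $1-x^2$, computes $\pi_{k+l}$ from $\pi_k$ and $\pi_l$ in $O(1)$ operations. Under the map $(a,a')\mapsto a+\mathrm ia'\sin\theta$, this is complex multiplication, and each computed product has complex relative error $O(u)$. By induction, any $\pi_k$ with $k\le n$ obtained through such products satisfies

$$
\big|\hat T_k+\mathrm i\hat U_{k-1}\sin\theta-e^{\mathrm ik\theta}\big|\le(1+Cu)^k-1\le Cnu. \tag{2.18}
$$

Let $R=\lceil\sqrt N\rceil$. Compute $\pi_k$ and $\pi_{kR}$ for $k\le R$, splitting $k$ as $\lceil k/2\rceil+\lfloor k/2\rfloor$. This takes $O(\sqrt N)=O(N/b)$ operations and depth $O(\log N)$. Since $n<N$, any $\pi_k$ with $k\le n$ then costs at most one further product.

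**(2) One window.** Let $J\subset[0,n]$ consist of $\ell\le b$ consecutive integers. Choose $K\in J$ with $|k-K|\le\ell/2$ for all $k\in J$. By (2.1),

$$
\sum_{k\in J}c_kT_k=T_KP-v\,U_{K-1}Q,
$$

where

$$
P=\sum_{k\in J}c_kT_{k-K},\qquad Q=\sum_{k\in J}c_kU_{k-K-1}.
$$

Both $P$ and $Q$ have degree at most $\ell/2$. By Theorem 2, the window costs $\ell/2+O(1)$ multiplications and $\ell+O(1)$ additions.

With $\sigma=\sum_{k\in J}|c_k|$, we have $|P|_1\le\sigma$, $|Q|_1\le b\sigma$ and $|Q\sin\theta|\le\sigma$. Write the second term as $(U_{K-1}\sin\theta)(Q\sin\theta)$. Then Theorem 2 and (2.18) bound the error of the window by $C(n+b^7)u\sigma$.

**(3) Partition into windows.** For $\boldsymbol k\in\Lambda$, let $i$ be the first index at which $k_i$ is largest, and let $\boldsymbol k'$ list the other coordinates. Group the elements of $\Lambda$ by $(i,\boldsymbol k')$. Within a group, $k_i$ runs over consecutive integers.

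Fix $i$. At most $b^{d-1}\le N/b$ groups have all entries of $\boldsymbol k'$ below $b$. Every other group lies on its own line in direction $i$. By downward closedness, that line contains more than $b$ points of $\Lambda$. So there are at most $2dN/b$ groups in all, and they can be cut into $O(N/b)$ windows of length at most $b$.

**(4) Summation.** Evaluate each window by step (2). Multiply it by $\prod_{j\ne i}T_{k_j}(x_j)$, which takes $O(1)$ operations using the tables. Add the results along a balanced binary tree.

The window lengths sum to $N$, which gives the operation counts, and the depth is $O(b+\log N)$. By step (2) and (2.18), the errors of the summands total at most $C(n+b^7)u|p|_1$. Since $\log N\le d\log(n+1)$, the summation adds at most $Cnu|p|_1$. ∎

**Remark 2.** For $d=1$ we have $N=n+1$. The choice $b\asymp n^{1/7}$ gives error $O(nu|p|_1)$ with $n/2+O(n^{6/7})$ multiplications and $n+O(n^{6/7})$ additions. In any fixed dimension, $b\asymp\log N$ gives the same error bound with depth $O(\log N)$ and $O(N/\log N)$ extra operations.

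## 3 Evaluating general smooth functions

Let $f=\sum_{j\ge0}c_jT_j$ with $\sum|c_j|<\infty$. A scheme for $f$ is prepared in three steps.

1. Truncate the series at degree $n$ and normalize the result.
2. Compute $h$ from a logarithm and an exponential of Fourier series, and form $F_\pm$ by (2.5).
3. Find the zeros of the two odd parts, put them in Leja order, and compute the Newton coefficients of the even parts.

Each zero in the last step is simple and lies in an interval known in advance. The preprocessing is done once, in enough precision to deliver the constants with relative error $u$.

**Remark 3.** By Theorem 2, the total error is at most

$$
\sum_{j>n}|c_j|+Cn^6u\sum_{j\le n}|c_j| .
$$

If $f$ is analytic on $[-1,1]$, accuracy $\varepsilon$ is reached with $n=O(\log(1/\varepsilon))$. The $3n/2+O(1)$ operations then need only $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits of working precision.

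**Remark 4.** The bounds are normwise. They say that the computed number is the exact value at $x$ of an expansion whose coefficient vector is close to the given one in $\ell^1$. They do not give a small relative error at points where $|p(x)|$ is much smaller than $|p|_1$.

## 4 Comparison with the classical rule

The rule behind Theorem 1(b) applies a recurrence like (2.11) directly to $p$, after a shift of the variable. For a quintic with leading coefficient $\epsilon$, it reads

$$
p=\big((\epsilon z+\beta_2)(z^2-\alpha_2)+\beta_1\big)(z^2-\alpha_1)+\beta_0,\qquad z=x-s. \tag{4.1}
$$

No choice of shift or ordering makes this rule uniformly stable, even at this fixed degree.

**Proposition 4.** *Let $p_\epsilon=\epsilon x^5+x^4+x$ and $L>0$. For all sufficiently small $\epsilon>0$ and every representation (4.1) of $p_\epsilon$, a relative change of $u$ in $\beta_0$ or in $\beta_1$ changes the value by more than $Lu$ somewhere on $[-1,1]$.*

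*Proof.* The two changes are $u\beta_0$ and $u\beta_1(z^2-\alpha_1)$. Suppose that $\beta_0$ and $\beta_1(z^2-\alpha_1)$ stay bounded on $[-1,1]$ along a sequence $\epsilon\to0$. After passing to a subsequence, their sum converges to a polynomial $R$ of degree at most two. Therefore

$$
(\epsilon z+\beta_2)(z^2-\alpha_1)(z^2-\alpha_2)\longrightarrow x^4+x-R .
$$

The limit has degree four, so four of the five zeros on the left stay bounded. Hence one of the quadratic factors has two bounded zeros. Their mean is $s$, so we may assume $s\to s_0$.

Comparing coefficients of $z^4$ gives $\beta_2=1+5\epsilon s\to1$. Thus $(z^2-\alpha_1)(z^2-\alpha_2)\to x^4+x-R$. Both this limit and $R$ are even functions of $x-s_0$, and hence so is $x^4+x$. But its odd part about $s_0$ is $4s_0(x-s_0)^3+(4s_0^3+1)(x-s_0)$, which is nonzero for every $s_0$. ∎

The classical constants are determined by the zeros of the odd part of $p$, and these can run off to infinity while $p$ stays bounded. After the splitting (1.1), the zeros that matter are confined to fixed disjoint intervals.

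## 5 Conclusion

The Motzkin–Belaga lower bounds for multiplications and additions can be met simultaneously, up to an additive constant, by a scheme that loses only $O(\log n)$ bits relative to $\max_{[-1,1]}|p|$. With a lower-order number of extra operations, the error bound becomes linear in the degree and the depth logarithmic, also in several variables.

The preprocessing uses real algebraic numbers, and we make no claim about rational preprocessing. We have not optimized the exponent $6$ or measured the practical speed of the schemes. It remains open whether the additive constants in Theorem 2 can be removed altogether.

## Appendix A Lagrange polynomials for a Leja ordering

The idea of running through the points backwards, with one reference point on each side of $\alpha_j$, is due to Andrievskii and Nazarov [2]. See Pouchol [11] for recent improvements of their bounds. We give a full proof of the version for finite sets and claim no novelty for the method.

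*Proof of Lemma 2.* If $\xi\in\{\alpha_1,\dots,\alpha_k\}$, then $\ell_{j,k}(\xi)$ is $0$ or $1$. Otherwise, translate and reflect so that $\alpha_j=0$ and $\xi>0$.

For $j\le i\le k$, let $Y_i=\{\xi,\alpha_{i+1},\dots,\alpha_k\}$. Let $b_i$ be its least positive element and $-a_i$ its greatest negative element, with $a_i=\infty$ if there is none. Define $\eta_i$ by

$$
\frac1{\eta_i}=\frac1{a_i}+\frac1{b_i}.
$$

Let the random variable $Z_i$ equal $b_i$ with probability $\eta_i/b_i$, and $-a_i$ with probability $\eta_i/a_i$. Put

$$
\Gamma_i=\exp\mathbb E\log|\omega_i(Z_i)| .
$$

Then $\eta_k=\xi$ and $\Gamma_k=|\omega_k(\xi)|$.

Fix $i$ with $j<i\le k$, and write $\alpha=\alpha_i$ and $\varrho=\eta_i/\eta_{i-1}\ge1$. No point other than $\alpha$ has more mass under $Z_{i-1}$ than under $Z_i$. Since $\alpha$ maximizes $|\omega_{i-1}|$ on $X$,

$$
\mathbb E\log|\omega_{i-1}(Z_i)|\le\mathbb E\log|\omega_{i-1}(Z_{i-1})| .
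$$

Jensen's inequality now gives $\Gamma_i\le\Gamma_{i-1}\,\mathbb E|Z_i-\alpha|$. We claim that

$$
\mathbb E|Z_i-\alpha|\le\varrho^2|\alpha|. \tag{A.1}
$$

If $a_i=\infty$, then $Z_i=b_i$. The ratio $|b_i-\alpha|/|\alpha|$ is at most $1$ for $\alpha>b_i$, equals $\varrho-1$ for $0<\alpha<b_i$, and equals $\varrho$ for $\alpha<0$.

If $a_i<\infty$, then $\mathbb EZ_i=0$. For $\alpha\notin(-a_i,b_i)$ this gives $\mathbb E|Z_i-\alpha|=|\alpha|$. For $0<\alpha<b_i$,

$$
\frac{\mathbb E|Z_i-\alpha|}{\alpha}=1+2\eta_i\Big(\frac1\alpha-\frac1{b_i}\Big)=2\varrho-1\le\varrho^2 .
$$

The case $-a_i<\alpha<0$ is symmetric. This proves (A.1).

Multiplying over $i$, we obtain

$$
|\omega_k(\xi)|\le\Gamma_j\Big(\frac\xi{\eta_j}\Big)^2\prod_{j<i\le k}|\alpha_i| .
$$

Since $0$ maximizes $|\omega_{j-1}|$ on $X$, we also have $\Gamma_j\le|\omega_{j-1}(0)|\,\mathbb E|Z_j|\le2\eta_j|\omega_{j-1}(0)|$. Finally, $|\omega_k'(0)|=|\omega_{j-1}(0)|\prod_{j<i\le k}|\alpha_i|$. Hence

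$$
|\ell_{j,k}(\xi)|=\frac{|\omega_k(\xi)|}{\xi\,|\omega_k'(0)|}\le\frac{2\xi}{\eta_j}.
$$

The lemma follows from $\xi\le\operatorname{diam}X$ and $\eta_j\ge\frac12\min_{i\ne j}|\alpha_i|$. ∎
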